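\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\pay}{\mathrm{pay}}

\title{Token-Level Advertising with Vanishing Welfare Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In token-level advertising, $n$ advertisers steer a language model by reporting continuation values while a response is written. The Latent Advertiser Mixture Auction (LAMA) of Liu et al.\ is Markov DSIC and IR, and it loses at most $\beta\log n$ in KL-regularized welfare, where $\beta$ is the regularization weight. We show that this loss can be made arbitrarily small, with the same kind of reports and exact incentive guarantees, if the platform writes drafts before it answers. With at most $R$ rollouts, our auction loses at most $\beta(1-1/n)^R\log(1+n/R)$, for every reference model, response length and reward profile. Hence $\lceil n\log(1/\varepsilon)\rceil$ rollouts give loss $\varepsilon\beta$. This number is optimal up to a constant factor, even without incentive constraints. We also prove that drafts are necessary: the smallest worst-case loss of a truthful single-pass mechanism using these reports is exactly $\beta W((n-1)/e)$, where $W$ is the Lambert function.
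\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{quote}
\emph{``A word once released cannot return.''}\par
\hfill--- Horace, \textit{Ars Poetica}
\end{quote}

A generated answer has no advertising space until it has been written. Its opening sentences determine which products can be mentioned naturally, and therefore which advertiser will value it most. A platform that sells this opportunity must choose the text and the sponsor together, using information that the advertisers hold privately.

Liu, Zhang, Yu, Ye and Qi~\cite{lama} formalized this problem as a sequential mechanism. At each prefix, every advertiser reports the value of each possible next token. Their auction, LAMA, decodes from a mixture of the advertisers' preferred policies and awards the opportunity by a lottery. Their main result is that LAMA is Markov dominant-strategy incentive compatible (Markov DSIC), individually rational (IR), and within $\beta\log n$ of the optimal KL-regularized welfare. We know of no better guarantee for these reports. The bound tends to zero with $\beta$, but $\beta$ measures how much the platform cares about the user's experience, so lowering it changes the objective. We ask whether the loss can be removed while $\beta$ stays fixed.

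Without incentives, rejection sampling is a natural remedy: draw several responses and keep one with a suitable probability. Three things make this hard to turn into an auction. The proposal distribution is built from the reports, so an advertiser influences which candidates exist as well as which one is kept. An advertiser who watches several drafts can coordinate its misreports across them. Finally, VCG prices involve a sum over all responses, which a few local reports do not determine.

We propose the \emph{Draft-and-Select Auction} (DASA). It writes a batch of drafts, selects among them by a noisy maximum, and falls back on one more mixture rollout if all are rejected. Its payments come from a potential with two useful curvature properties. The potential is convex in the logarithms of the acceptance probabilities, which makes the selection truthful. It is also concave in each probability separately, which removes any gain from steering the drafts.

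The paper makes three contributions.
\begin{enumerate}
\item \textbf{Vanishing loss with exact incentives.} For every budget of $R$ rollouts, DASA is Markov DSIC and IR, has nonnegative expected payments, and loses at most $\beta(1-1/n)^R\log(1+n/R)$ (Theorems~\ref{thm:ic} and~\ref{thm:eff}). With three advertisers and ten rollouts, the guarantee improves from about $1.1\beta$ to less than $0.005\beta$.
\item \textbf{The exact limit of a single pass.} The worst-case loss of LAMA is $\beta W((n-1)/e)$, and no truthful single-pass mechanism with the same reports does better (Theorem~\ref{thm:single}).
\item \textbf{The optimal number of rollouts.} Loss $\varepsilon\beta$ takes $\Theta(n\log(1/\varepsilon))$ rollouts. When $n/R\to\infty$, the loss of DASA is optimal up to an additive $o(1)\beta$ (Theorem~\ref{thm:lower}). If advertisers commit to their report models in advance, zero loss is possible with $n$ rollouts in expectation, and $n$ is optimal (Proposition~\ref{prop:commit}).
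\end{enumerate}
Complete proofs are in Appendix~\ref{app:proofs}.

\section{Model}\label{sec:model}

We use the types, reports, objective and incentive notions of~\cite{lama}. The one extension is that the platform may generate more than one response before displaying any. Logarithms are natural, $\cH$ is Shannon entropy, and $W$ is the inverse of $v\mapsto ve^v$ on $[0,\infty)$.

\paragraph{Prefixes and the reference model.}
Fix a query $q$ and a finite vocabulary $\cV$ with $|\cV|\ge3$ that contains \texttt{EOS}. Prefixes form a finite tree rooted at $q$, in which $s$ has children $[s,a]$ for $a\in\cV$. A prefix is a leaf if it ends in \texttt{EOS} or has the maximum length $L$. Let $\cL(s)$ be the set of leaves below $s$, and let $\cL=\cL(q)$. The reference policy $\piref(\cdot\mid s)$ has full support. It induces a law $P_0(\cdot\mid s)$ on continuations of $s$, and we write $P_0=P_0(\cdot\mid q)$. Every function $g$ on $\cL$ is extended to prefixes by
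\begin{equation}\label{eq:ext}
g(s)=\sum_{\ell\in\cL(s)}P_0(\ell\mid s)\,g(\ell).
\end{equation}

\paragraph{Advertisers.}
There are $n\ge2$ advertisers. The private type of advertiser $i$ is an arbitrary function $r_i:\cL\to\mathbb R_{\ge0}$. If the platform displays $\ell$ and chooses the allocation $\lambda\in\Delta([n])$, then $i$ has utility $\lambda_ir_i(\ell)$ minus its payment. On leaves, put
\[
z_i(\ell)=e^{r_i(\ell)/\beta},\qquad \bar z(\ell)=\sum_i z_i(\ell),\qquad M(\ell)=\max_i z_i(\ell),
\]
and extend these functions by~\eqref{eq:ext}. The soft value of advertiser $i$ is $V_i^*(s)=\beta\log z_i(s)$. At an interior prefix, the soft values determine $\bar z(s)$ but do not determine $M(s)$.

\paragraph{Reports and rollouts.}
A \emph{rollout} starts at $q$ and grows one token at a time. Before it is extended from $s$, each advertiser reports a vector $(\widehat V_i([s,a]))_{a\in\cV}$. The truthful report is $(V_i^*([s,a]))_{a\in\cV}$. With $\hat z_i=e^{\widehat V_i/\beta}$, a report is feasible if it is \emph{Bellman-consistent}:
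\begin{equation}\label{eq:bellman}
\sum_{a}\piref(a\mid s)\,\hat z_i([s,a])=\hat z_i(s).
\end{equation}
The right side is the value already recorded on that rollout. The report at $q$ is unrestricted, defines $\hat z_i(q)$ through~\eqref{eq:bellman}, and is shared by all rollouts.

An \emph{$R$-rollout mechanism} runs at most $R$ rollouts, displays a completed one, and chooses an allocation and payments. It may decide adaptively and at random which rollout to extend and by which token. Thus it can retrace a prefix and branch from it. The case $R=1$ is the sequential model of~\cite{lama} with these reports, and we call such mechanisms \emph{single-pass}.

\paragraph{Incentives.}
As in~\cite{lama}, a \emph{Markov strategy} chooses a report from the advertiser's type and the current prefix. It is feasible if~\eqref{eq:bellman} holds throughout the tree. For a fixed type, it is therefore described by a positive function $\hat z_i$ on $\cL$, extended by~\eqref{eq:ext}.

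\begin{definition}[Markov DSIC and IR~\cite{lama}]\label{def:ic}
A mechanism is \emph{Markov DSIC} if the following holds for every advertiser, every type, and all feasible Markov strategies of the opponents. At each reachable history where the advertiser has so far been truthful, no feasible Markov continuation gives it higher expected utility than remaining truthful. The mechanism is \emph{IR} if, under the same quantifiers, truthful reporting has nonnegative expected utility at the start.
\end{definition}

The histories in this definition include those in the middle of drafting.

\paragraph{Welfare.}
Under truthful reports, let $\alpha_{i,\ell}$ be the probability that $\ell$ is displayed and allocated to $i$, and let $x(\ell)=\sum_i\alpha_{i,\ell}$. The KL-regularized welfare is
\[
\SW(\alpha)=\sum_{i,\ell}\alpha_{i,\ell}\,r_i(\ell)-\beta\,\KL(x\,\|\,P_0).
\]
By the chain rule, this is the objective of~\cite{lama} evaluated at the token policy of the displayed response. Define $\pi^*(\ell)=P_0(\ell)M(\ell)/M(q)$. Substitution gives
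\begin{equation}\label{eq:gap}
\Gap(r):=\beta\log M(q)-\SW(\alpha)
=\sum_{i,\ell}\alpha_{i,\ell}\Bigl(\max_jr_j(\ell)-r_i(\ell)\Bigr)+\beta\,\KL(x\,\|\,\pi^*).
\end{equation}
So the optimal welfare is $\beta\log M(q)$, and $\Gap(r)$ is the loss. The optimum draws a response from $\pi^*$ and gives it to an advertiser who values it most.

\section{Draft-and-Select Auction}\label{sec:dasa}

Fix $R\ge1$ and let $K=R-1$. DASA writes $K$ drafts and keeps one rollout in reserve.

\paragraph{Drafting.}
On a given rollout, write $y(s)=\sum_j\hat z_j(s)$ for the reported total, and let $\widehat Z=y(q)$. A \emph{mixture rollout} uses the decoder of LAMA: at $s$ it draws token $a$ with probability
\begin{equation}\label{eq:mix}
\piref(a\mid s)\,\frac{y([s,a])}{y(s)}.
\end{equation}
The platform runs $K$ mixture rollouts in a batch. In each step it collects the reports for all unfinished drafts and then draws their next tokens independently. Let $y_k$ be the reported total on draft $k$, and let $\ell_k$ be its leaf. Using the reports made on that draft, set
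\[
w_k=\frac{\max_j\hat z_j(\ell_k)}{y_k(\ell_k)}\in[1/n,1).
\]

\paragraph{Selection and allocation.}
Draw independent uniform variables $U_1,\dots,U_K$ on $(0,1)$. Give draft $k$ the score $\sigma_k=\log(w_k/U_k)$, put $\sigma_0=0$, and let $k^*\in\{0,\dots,K\}$ have the highest score.
\begin{itemize}
\item If $k^*\ge1$, display $\ell=\ell_{k^*}$ and allocate it to an advertiser with the highest reported value for it, breaking ties by index.
\item If $k^*=0$, run a fresh mixture rollout, called the \emph{fallback}. Display its leaf $\ell$ and set $\lambda_i=\hat z_i(\ell)/y(\ell)$.
\end{itemize}

\paragraph{Payment rule.}
Define the multilinear polynomial
\[
F(w)=\int_0^1\frac{1-\prod_{k=1}^K(1-tw_k)}{t}\,dt,\qquad w\in\mathbb R^K.
\]
The following quantities describe the market in which $i$'s reward is replaced by zero, reweighted so that the same drafts can be used:
\[
Z^{(i)}=1+\sum_{j\ne i}\hat z_j(q),\qquad
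w_k^{(i)}=\frac{\widehat Z}{Z^{(i)}}\cdot\frac{\max\{1,\max_{j\ne i}\hat z_j(\ell_k)\}}{y_k(\ell_k)}.
\]
At the end, advertiser $i$ pays
\begin{equation}\label{eq:pay}
\pay_i=\lambda_i\widehat V_i(\ell)-\beta\bigl[\log\widehat Z+F(w)\bigr]+\beta\bigl[\log Z^{(i)}+F(w^{(i)})\bigr],
\end{equation}
where $\widehat V_i(\ell)$ is its report on the displayed rollout. For $R=1$ we have $F=0$, and DASA is LAMA with its payments collected at the end.

\begin{theorem}[Markov DSIC and IR of DASA]\label{thm:ic}
For every $R\ge1$, DASA is Markov DSIC and IR. Truthfulness remains optimal even if the deviating advertiser may condition its reports on the entire history of all rollouts. The expected payment of a truthful advertiser is nonnegative.
\end{theorem}

\begin{proof}[Proof sketch]
Replace each factor $1-tw_k$ in $F$ by its positive part, and call the result $F_+$. Attach to each draft a suitably normalized ratio $X_k$ of the true quantity $M(s)$ to the reported total $y_k(s)$. The platform cannot compute $X_k$, but it is a martingale under every reporting strategy, and its initial value does not depend on the deviation.

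A noisy-maximum inequality bounds the deviator's utility by $\beta F_+(X)$ plus terms whose expectation it cannot affect. Since $F_+$ is concave in each coordinate, $F_+(X)$ is a supermartingale. Under truthful reports, $X$ stays in the unit cube, where $F_+$ is multilinear, and all the inequalities are equalities.
\end{proof}

\paragraph{Efficiency.}
A selected draft has exactly the optimal law $\pi^*$, so only the fallback causes a loss. Both the probability of the fallback and its loss are controlled by the single number $M(q)/\bar z(q)\ge1/n$.

\begin{theorem}[Welfare of DASA]\label{thm:eff}
For every reference model, query, type profile and $\beta>0$, DASA with budget $R$ satisfies
\[
\Gap(r)\le\beta\max_{t>0}\frac{\log((n-1)t)}{(1+t)^R}
\le\beta\min\left\{W\Bigl(\frac{n-1}{eR}\Bigr),\ \Bigl(1-\frac1n\Bigr)^{R}\log\Bigl(1+\frac nR\Bigr)\right\}.
\]
In particular, for $0<\varepsilon\le1/2$, the budget $R=\lceil n\log(1/\varepsilon)\rceil$ gives $\Gap(r)\le\varepsilon\beta$.
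\end{theorem}

Since $W(v)\le\log(1+v)$, this is smaller than $\beta\log n$ for every $R\ge1$.

\section{Limits of Token-Level Mechanisms}\label{sec:limits}

If advertisers submit their entire reward functions, VCG has zero loss. The bounds below describe the cost of using only soft-value reports along rollouts.

\paragraph{One rollout.}
Truthfulness leaves a single-pass mechanism very little freedom. Suppose its loss is bounded and rewards are positive. We show that, conditional on the first token and the eventual winner, the rest of the response must follow the winner's own optimal policy (Lemma~\ref{lem:rigid}). This determines the best possible guarantee.

\begin{theorem}[Optimal single-pass loss]\label{thm:single}
Fix any reference model and query such that some child of $q$ has at least $n$ leaves below it. Every Markov DSIC single-pass mechanism satisfies
\[
\sup_r\Gap(r)\ge\beta\,W\Bigl(\frac{n-1}{e}\Bigr),
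\]
and equality holds for LAMA.
\end{theorem}

\paragraph{Many rollouts.}
For larger budgets there is an obstacle that has nothing to do with incentives. A prefix below which the advertisers want different continuations can look identical, from above, to one below which they all agree. The optimum favors the first kind by a factor close to $n$, and the platform has to search for such prefixes.

\begin{theorem}[Rollout lower bounds]\label{thm:lower}
Let $\piref$ be uniform. Suppose that for every maximum length $L$ there is an $R$-rollout mechanism, not necessarily incentive compatible, with $\Gap(r)\le\gamma\beta$ for all $r$. Let $\nu=n/R$. Then:
\begin{enumerate}
\item[(a)] if $\nu\ge e$, then $\gamma\ge\log\nu-\log\log\nu-1-1/\log\nu$;
\item[(b)] for all $R$, we have $\gamma\ge\exp\bigl(-17-70R/(n-1)\bigr)$.
\end{enumerate}
Consequently, loss $\varepsilon\beta$ requires $R=\Omega(n\log(1/\varepsilon))$, uniformly over $n\ge2$ and $0<\varepsilon\le1/2$.
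\end{theorem}

As $\nu\to\infty$, we have $W(\nu/e)=\log\nu-\log\log\nu-1+o(1)$. Part (a) therefore matches Theorem~\ref{thm:eff} through the constant term.

\section{Practical Implementation}\label{sec:impl}

\paragraph{Serving cost.}
DASA can use the report service of~\cite{lama} unchanged. It needs at most $R$ times as many reports as a full-length run of LAMA. The drafts form one batch, so there are at most two sequential decoding passes, although nothing can be displayed until the first is complete. Each value of $F$ takes $O(K^2)$ arithmetic operations, by expanding the product in $t$.

The IR and budget guarantees of Theorem~\ref{thm:ic} hold in expectation. The weights $w_k^{(i)}$ may exceed one, and realized payments can then vary widely. For $R\ge2$ we do not claim the outcome-by-outcome IR that~\cite{lama} proves for its winner-pays settlement.

\paragraph{Committed report models.}
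If the platform hosts the report models, it can require them to be fixed before generation. Only deviations made at the start then matter. Under this requirement, which is weaker than Definition~\ref{def:ic}, the platform can keep drafting until a draft is accepted.

\begin{proposition}[Zero loss under commitment]\label{prop:commit}
Suppose that each advertiser commits to a feasible Markov strategy before generation. There is a mechanism in which truthfulness is dominant and IR, $\Gap(r)=0$ for all $r$, and the expected number of rollouts is at most $n$. No bound smaller than $n$ on the expected number of rollouts is compatible with zero loss on all instances, even without incentive constraints.
\end{proposition}

\section{Related Work}\label{sec:related}

D\"utting et al.~\cite{dutting} introduced auctions that aggregate language models token by token. Other mechanisms place advertisements through summaries or retrieval~\cite{dubey,haji,han}. The closest work is~\cite{lama}, from which we take the model, the Bellman check, the mixture decoder and the zero-reward offset in the payments. MOSAIC~\cite{mosaic} also selects truthfully among sampled responses, for an objective that adds all advertisers' rewards. Its candidates do not depend on the reported rewards, and its convergence rate depends on how well their distribution covers the target. Both auctions use payments derived from a convex potential~\cite{rochet}. Entropy-regularized welfare maximization was made truthful by Huang and Kannan~\cite{hk}, and Dughmi et al.~\cite{dhkn} used exact sampling to preserve exact incentives.

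The sampling ingredients are known. Using a sum as an envelope for a maximum is the idea behind the union sampler of Karp, Luby and Madras~\cite{klm}. Our selection step is a form of permute-and-flip~\cite{pf}, written as a noisy maximum following Ding et al.~\cite{ding}. The error of rejection sampling with a fixed budget is studied in~\cite{bp,race}; the lower bounds there concern selection among independent proposals, whereas ours allow the platform to steer. Chan et al.~\cite{chan} sample from the pointwise maximum of language models by sequential Monte Carlo, without incentives. The complex bound on coin-tossing polynomials in Theorem~\ref{thm:lower}(b) follows an idea of Nacu and Peres~\cite{np}.

What this paper adds is a payment rule under which such sampling stays truthful at every token, even though the bidders shape the proposals, together with the tight welfare bounds.

\section{Conclusion}\label{sec:conclusion}

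A truthful token-level auction that writes once must lose $\beta W((n-1)/e)$ in the worst case. With drafts, the loss decays exponentially in the number of rollouts per advertiser, at no cost in incentive compatibility. We leave open the best constant in the exponent, and whether a random number of rollouts permits zero loss under Definition~\ref{def:ic} without commitment.

\appendix
\section{Proofs}\label{app:proofs}

Dividing rewards, reports and payments by $\beta$, we assume throughout that $\beta=1$.

\subsection{Lemmas}

\begin{lemma}[Ratio martingale]\label{lem:mart}
Let $g$ be a fixed function on $\cL$, extended by~\eqref{eq:ext}. Along a mixture rollout, $g(s)/y(s)$ is a martingale under any feasible reports, including history-dependent ones.
\end{lemma}

\begin{proof}
Condition on the history and on the reports at $s$. By~\eqref{eq:bellman}, the weights~\eqref{eq:mix} sum to one. The expected next value is
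\[
\sum_a\piref(a\mid s)\frac{y([s,a])}{y(s)}\cdot\frac{g([s,a])}{y([s,a])}=\frac{g(s)}{y(s)}.\qedhere
\]
\end{proof}

\begin{lemma}[Selection potential]\label{lem:pot}
For $X\in(0,\infty)^K$, let
\[
F_+(X)=\int_0^1\frac{1-\prod_k(1-tX_k)_+}{t}\,dt .
\]
Then $F_+=F$ on $(0,1]^K$, and $F_+$ is concave in each coordinate. Moreover, let $w\in(0,1]^K$, and let $a_k(w)=\Pr[k^*=k]$ under the selection rule of DASA. Then for every $X\in(0,\infty)^K$,
\begin{equation}\label{eq:support}
F(w)+\sum_{k=1}^Ka_k(w)\log\frac{X_k}{w_k}\le F_+(X).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is immediate. The second holds because $(1-tX_k)_+$ is convex in $X_k$ and the other factors are nonnegative.

Let $S(X)=\max\{0,\max_k\log(X_k/U_k)\}$. For $\tau\ge0$,
\[
\Pr[S(X)>\tau]=1-\prod_k(1-e^{-\tau}X_k)_+ .
\]
Integrating over $\tau$ and substituting $t=e^{-\tau}$ gives $\E S(X)=F_+(X)$. The index $k^*$ attains the maximum in $S(w)$. Using the same index in $S(X)$ gives
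\[
S(X)\ge S(w)+\sum_{k=1}^K\mathbf 1\{k^*=k\}\log\frac{X_k}{w_k}.
\]
Taking expectations proves~\eqref{eq:support}.
\end{proof}

\begin{lemma}[Scalar bounds]\label{lem:scalar}
Let $\phi(p)=-p\log p-(1-p)\log\frac{1-p}{n-1}$ for $0<p<1$.
\begin{enumerate}
\item[(i)] The function $\phi$ is concave, and $\cH(\rho)\le\phi(\max_i\rho_i)$ for every positive $\rho\in\Delta([n])$.
\item[(ii)] With $t=p/(1-p)$, we have $\log p+\phi(p)=\log((n-1)t)/(1+t)$.
\item[(iii)] For $c>0$, we have $\max_{t>0}\log(ct)/(1+t)=W(c/e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\phi$ is binary entropy plus an affine function. The bound in (i) is Fano's inequality: with one coordinate fixed, entropy is largest when the others are equal. For (ii), both sides equal $(1-p)\log\frac{(n-1)p}{1-p}$. For (iii), let $v=W(c/e)$, so that $c=ve^{v+1}$. Then $\log(ct)=v+1+\log(vt)\le v(1+t)$, with equality at $t=1/v$.
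\end{proof}

\begin{lemma}[Single-pass rigidity]\label{lem:rigid}
Consider a Markov DSIC single-pass mechanism with $G=\sup_r\Gap(r)<\infty$. Let $b$ be a non-leaf child of $q$, and let $r$ be a profile with $r_i>0$ on $\cL(b)$. Then there is $c_i\ge0$ such that
\[
\alpha_{i,\ell}(r)=c_i\,\frac{P_0(\ell\mid b)\,z_i(\ell)}{z_i(b)}\qquad\text{for all }\ell\in\cL(b).
\]
\end{lemma}

\begin{proof}
Fix truthful opponents with types $r_{-i}$. For a type $v$ of advertiser $i$, let $u(v)$ be its truthful expected utility and $\alpha_i(v)=(\alpha_{i,\ell})_{\ell\in\cL}$ its allocation. Any type $v'$ can imitate $v$ from the root, so
\begin{equation}\label{eq:subgrad}
u(v')\ge u(v)+\langle\alpha_i(v),v'-v\rangle .
\end{equation}
Thus $u$ is convex and Lipschitz, with subgradient $\alpha_i(v)$ at $v$.

Let $v=r_i$. Let $v'$ be any type that agrees with $v$ outside $\cL(b)$ and has the same soft value at $b$. We claim that $u(v')=u(v)$.

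For $t\ge0$, obtain $v_t$ and $v_t'$ by adding $t$ to the rewards outside $\cL(b)$. These two types send the same reports at $q$ and at every prefix outside the subtree of $b$. They therefore induce the same probability $\kappa(t)$ of entering $b$, and the same $\alpha_{i,\ell}$ for each $\ell\notin\cL(b)$. By~\eqref{eq:subgrad}, the Lipschitz functions $t\mapsto u(v_t)$ and $t\mapsto u(v_t')$ both have derivative $\sum_{\ell\notin\cL(b)}\alpha_{i,\ell}(v_t)$ almost everywhere. Their difference is therefore constant. Applying~\eqref{eq:subgrad} in both directions gives
\begin{equation}\label{eq:kappa}
|u(v')-u(v)|=|u(v_t')-u(v_t)|\le\kappa(t)\,\|v'-v\|_\infty .
\end{equation}

Let $C$ be the largest reward in $r$. At the profile $(v_t,r_{-i})$, the mechanism has welfare at most $C+t(1-\kappa(t))$. The optimum is at least $t+\log(1-P_0(b))$, where $P_0(b)<1$ is the reference probability of reaching $b$. Hence
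\[
t\,\kappa(t)\le G+C-\log(1-P_0(b)).
\]
So $\kappa(t)\to0$ as $t\to\infty$, and~\eqref{eq:kappa} proves the claim.

By the claim and~\eqref{eq:subgrad}, the restriction of $v$ to $\cL(b)$ maximizes $\sum_{\ell\in\cL(b)}\alpha_{i,\ell}(v)\,v'(\ell)$ over nonnegative $v'$ subject to
\[
\sum_{\ell\in\cL(b)}P_0(\ell\mid b)\,e^{v'(\ell)}=z_i(b).
\]
The nonnegativity constraints are slack at $v$. The Lagrange condition makes $(\alpha_{i,\ell})_{\ell\in\cL(b)}$ a multiple of the constraint gradient $(P_0(\ell\mid b)z_i(\ell))_{\ell\in\cL(b)}$, as required.
\end{proof}

\subsection{Guarantees of DASA}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
Fix advertiser $i$, and let $z_i=e^{r_i}$ describe its true type. For $j\ne i$, let $z_j=\hat z_j$ describe $j$'s feasible Markov strategy, truthful or not. Define $\bar z$ and $M$ from this profile, and put $Z=\bar z(q)$. Let $M^{(i)}(\ell)=\max\{1,\max_{j\ne i}z_j(\ell)\}$, extended by~\eqref{eq:ext}. None of $Z$, $Z^{(i)}$, $M$ and $M^{(i)}$ depends on $i$'s reports. By~\eqref{eq:pay}, the realized utility of $i$ is
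\begin{equation}\label{eq:util}
D+\log\widehat Z+F(w)-\log Z^{(i)}-F(w^{(i)}),
\qquad D:=\lambda_i\bigl(r_i(\ell)-\widehat V_i(\ell)\bigr).
\end{equation}
We bound its expectation by working backwards through the mechanism. Advertiser $i$ may use any feasible history-dependent strategy.

\emph{Step 1: the fallback.}
If the fallback ends at $\ell$, then $\lambda_j=\hat z_j(\ell)/y(\ell)$ for all $j$. Since $\hat z_j=z_j$ for $j\ne i$, Jensen's inequality gives
\[
D=\sum_j\lambda_j\log\frac{z_j(\ell)}{\hat z_j(\ell)}\le\log\frac{\bar z(\ell)}{y(\ell)}.
\]
By Lemma~\ref{lem:mart} and Jensen's inequality again, at a history $h$ where the fallback stands at $s$,
\begin{equation}\label{eq:fallback}
\E[D\mid h]\le\log\frac{\bar z(s)}{y(s)}.
\end{equation}
If $i$ has been truthful so far, the right side is zero, and remaining truthful gives $D=0$. All other terms of~\eqref{eq:util} are already fixed. Thus truthfulness is optimal at these histories. For arbitrary earlier reports, the bound at the start of the fallback is $\log(Z/\widehat Z)$.

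\emph{Step 2: the selection.}
When draft $k$ stands at $s_k$, define
\[
X_k=\frac{\widehat Z}{Z}\cdot\frac{M(s_k)}{y_k(s_k)},\qquad
Y_k=\frac{\widehat Z}{Z^{(i)}}\cdot\frac{M^{(i)}(s_k)}{y_k(s_k)},\qquad
\Psi=\log\frac{Z}{Z^{(i)}}+F_+(X)-F(Y).
\]
Suppose that all drafts are complete, so that $Y=w^{(i)}$. If draft $k$ is selected, then
\begin{equation}\label{eq:top}
D\le\log\frac{M(\ell_k)}{\max_j\hat z_j(\ell_k)}.
\end{equation}
Indeed, if $i$ wins, the denominator is $\hat z_i(\ell_k)$ and $z_i(\ell_k)\le M(\ell_k)$. If some $j\ne i$ wins, then $D=0$ and the denominator is $z_j(\ell_k)\le M(\ell_k)$.

The right side of~\eqref{eq:top} equals $\log(Z/\widehat Z)+\log(X_k/w_k)$. Together with Step 1, this shows that, conditional on the completed drafts,
\[
\E D\le\log\frac Z{\widehat Z}+\sum_{k=1}^Ka_k(w)\log\frac{X_k}{w_k}.
\]
By~\eqref{eq:util} and~\eqref{eq:support}, the conditional expected utility is at most $\Psi$. If $i$ is truthful throughout, then $D=0$, $\widehat Z=Z$ and $X=w$, so its utility equals $\Psi$.

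\emph{Step 3: the drafts.}
Condition on a drafting history and on all reports for the next step. The next tokens are independent across drafts. So the new coordinates of $X$ are independent, and by Lemma~\ref{lem:mart} each has mean equal to its current value. Finished drafts contribute constant coordinates. The same statements hold for $Y$.

Since $F$ is multilinear, $F(Y)$ is a martingale. Applying Jensen's inequality to one coordinate at a time shows that $F_+(X)$ is a supermartingale. Hence, from any drafting history $h$, every continuation has expected utility at most $\Psi(h)$.

If $i$ is truthful before and after $h$, then $X_k=M(s_k)/\bar z(s_k)\le1$ at all times. In that case $F_+(X)=F(X)$ is a martingale, and the expected utility equals $\Psi(h)$. Truthfulness is therefore optimal at every drafting history with a truthful past.

\emph{Step 4: the root report.}
At the root, $y_k(q)=\widehat Z$, so $X_k=M(q)/Z$ and $Y_k=M^{(i)}(q)/Z^{(i)}$. The initial value of $\Psi$ thus does not depend on $i$'s root report. By Step 3, it bounds the utility of every strategy and is attained by the truthful one. This proves Markov DSIC, including against history-dependent deviations.

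\emph{Step 5: participation and payments.}
If $i$ reports $\widehat V_i\equiv0$, then $\widehat Z=Z^{(i)}$ and $w=w^{(i)}$, so it pays zero. Every type gets nonnegative utility from this strategy, and hence also from truthfulness. This is IR. The zero type has truthful utility zero. By imitating type $r_i$, it would get minus the truthful expected payment of $r_i$. That expected payment is therefore nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $Z=\bar z(q)$, $\rho_i(\ell)=z_i(\ell)/\bar z(\ell)$ and $w(\ell)=\max_i\rho_i(\ell)$. Under truthful reports, the factors~\eqref{eq:mix} telescope, so a mixture rollout has law $\mu(\ell)=P_0(\ell)\bar z(\ell)/Z$. Put
\[
p=\E_\mu w(\ell)=M(q)/Z\in[1/n,1).
\]
For each draft $k$ and each $\tau\ge0$,
\[
\Pr[\ell_k=\ell,\ \sigma_k>\tau]=\mu(\ell)w(\ell)e^{-\tau}=\pi^*(\ell)\,p\,e^{-\tau}.
\]
Thus $\sigma_k>0$ with probability $p$. On that event, $\ell_k$ has law $\pi^*$ and is independent of $\sigma_k$. The drafts are independent, so the displayed response has law $\pi^*$ conditional on $k^*\ge1$. It follows that
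\[
\alpha=\bigl(1-(1-p)^K\bigr)\alpha^*+(1-p)^K\alpha^0,
\]
where $\alpha^*$ is optimal and $\alpha^0_{i,\ell}=\mu(\ell)\rho_i(\ell)$ is the fallback outcome.

By Lemma~\ref{lem:scalar}(i),
\[
\SW(\alpha^0)=\E_\mu\Bigl[\sum_i\rho_i\log z_i-\log\frac{\bar z}{Z}\Bigr]
=\log Z-\E_\mu\cH(\rho)\ge\log Z-\phi(p).
\]
The optimum is $\log Z+\log p$, and $\SW$ is concave in $\alpha$. With $t=p/(1-p)$, Lemma~\ref{lem:scalar}(ii) gives
\[
\Gap(r)\le(1-p)^K\bigl(\log p+\phi(p)\bigr)=\frac{\log((n-1)t)}{(1+t)^R}.
\]

To bound the maximum over $t$, it suffices to consider $(n-1)t\ge1$. Using $(1+t)^R\ge1+Rt$ and applying Lemma~\ref{lem:scalar}(iii) in the variable $Rt$ gives the bound $W((n-1)/(eR))$.

For the second bound, write $(n-1)t=1+nu$ with $u\ge0$. Then $1+t=\frac n{n-1}(1+u)$, and
\[
\frac{\log((n-1)t)}{(1+t)^R}\le\Bigl(1-\frac1n\Bigr)^R\frac{\log(1+nu)}{1+Ru}
\le\Bigl(1-\frac1n\Bigr)^R\log\Bigl(1+\frac nR\Bigr).
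\]
The last step uses Bernoulli's inequality, $(1+n/R)^{1+Ru}\ge1+nu$.

Finally, if $R\ge n\log(1/\varepsilon)$ and $\varepsilon\le1/2$, then $(1-1/n)^R\le\varepsilon$ and $\log(1+n/R)\le\log(1+1/\log2)<1$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We may assume that $\sup_r\Gap(r)<\infty$. Let $b$ be a child of $q$ with at least $n$ leaves, and partition $\cL(b)$ into nonempty sets $C_1,\dots,C_n$. Fix $p\in(0,1)$. Let $T$ be the stochastic matrix with $T_{ii}=p$ and $T_{ij}=(1-p)/(n-1)$ for $j\ne i$. Each row has entropy $\phi(p)$. Define
\[
z_i(\ell)=\frac{A\,T_{ij}}{P_0(C_j\mid b)}\quad(\ell\in C_j),\qquad z_i(\ell)=1\quad(\ell\notin\cL(b)),
\]
where $A$ is large enough that all rewards on $\cL(b)$ are positive. Then $z_i(b)=A$ and $M(b)\ge Anp$. The optimal welfare is at least $\log(P_0(b)Anp)$.

By Lemma~\ref{lem:rigid}, for $\ell\in C_j$,
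\[
\alpha_{i,\ell}=c_i\,T_{ij}\,\frac{P_0(\ell\mid b)}{P_0(C_j\mid b)}.
\]
Let $\kappa=\sum_ic_i$, which is the probability of entering $b$. We split the sum
\[
\SW(\alpha)=\sum_{i,\ell}\alpha_{i,\ell}\log\frac{P_0(\ell)z_i(\ell)}{x(\ell)}
\]
according to whether $\ell\in\cL(b)$, omitting terms of zero mass. If $\kappa>0$, let $\psi_j=\sum_ic_iT_{ij}/\kappa$. The leaves in $\cL(b)$ contribute
\[
\sum_{i,j}c_iT_{ij}\log\frac{P_0(b)A\,T_{ij}}{\kappa\psi_j}
=\kappa\Bigl[\log\frac{P_0(b)A}{\kappa}+\cH(\psi)-\phi(p)\Bigr]
\le\kappa\log\frac{P_0(b)An\,e^{-\phi(p)}}{\kappa}.
\]
By the log-sum inequality, the other leaves contribute at most $(1-\kappa)\log\frac1{1-\kappa}$. Jensen's inequality then gives
\[
\SW(\alpha)\le\log\bigl(P_0(b)An\,e^{-\phi(p)}+1\bigr).
\]
Letting $A\to\infty$ yields $\sup_r\Gap(r)\ge\log p+\phi(p)$. By Lemma~\ref{lem:scalar}(ii) and (iii), the maximum over $p$ is $W((n-1)/e)$. Theorems~\ref{thm:ic} and~\ref{thm:eff} with $R=1$ show that LAMA attains this value.
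\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A random instance.}
Call the $N=(|\cV|-1)^d$ \texttt{EOS}-free prefixes at depth $d$ \emph{branches}. They have equal reference probability; let $c>0$ be their total probability. Take $L$ large enough that the leaves below each branch $b$ can be partitioned into nonempty sets $C_1(b),\dots,C_n(b)$.

Fix $A>1$ and mark each branch independently with probability $\theta$. Below an unmarked branch, set $z_i\equiv A$ for all $i$. Below a marked branch $b$, set
\[
z_i(\ell)=1+(A-1)\frac{\mathbf 1\{\ell\in C_i(b)\}}{P_0(C_i(b)\mid b)}.
\]
On all remaining leaves, set $z_i=1$. Rewards are nonnegative, and $z_i(b)=A$ at every branch. So reports above depth $d$ reveal no marks, and reports within a branch reveal only that branch's mark.

We have $M(b)=A$ at an unmarked branch and $M(b)=1+(A-1)n$ at a marked one. Let $B$ be the set of leaves below marked branches, and let $\hat\theta$ be the fraction of marked branches. As $A\to\infty$,
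\[
\pi^*(B)=\frac{c\hat\theta(1+(A-1)n)}{c\hat\theta(1+(A-1)n)+c(1-\hat\theta)A+1-c}
\longrightarrow f(\hat\theta),\qquad f(\theta):=\frac{n\theta}{1+(n-1)\theta}.
\]
The function $f$ is $n$-Lipschitz on $[0,1]$, and $\E|\hat\theta-\theta|\le1/(2\sqrt N)$. Given $\eta>0$, we can therefore choose $d$ and then $A$ so that
\begin{equation}\label{eq:approx}
|\E\pi^*(B)-f(\theta)|\le\eta\qquad\text{for all }\theta\in[0,1].
\end{equation}

Let $Q(\theta)=\E\,x(B)$, and write $\kl$ for binary relative entropy. By~\eqref{eq:gap}, data processing and joint convexity,
\begin{equation}\label{eq:kl}
\gamma\ge\kl\bigl(Q(\theta)\,\|\,\E\pi^*(B)\bigr).
\end{equation}
The mechanism enters at most $R$ branches. We may draw each mark when its branch is first entered, using the next coordinate of a sequence $\omega\in\{0,1\}^R$ of independent coins. Conditional on $\omega$, the probability $c_\omega$ of displaying a leaf in $B$ does not depend on $\theta$. Thus
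\begin{equation}\label{eq:poly}
Q(\theta)=\sum_{\omega}c_\omega\,\theta^{|\omega|}(1-\theta)^{R-|\omega|},
\qquad0\le c_\omega\le1,\quad c_{(0,\dots,0)}=0.
\end{equation}

\emph{Part (a).}
By~\eqref{eq:poly}, $Q(\theta)\le R\theta$. The variational formula for relative entropy, with test function equal to $-\log\nu$ at $1$ and to $0$ at $0$, gives
\[
\kl(u\,\|\,v)\ge-u\log\nu-\log(1-v+v/\nu).
\]
Insert this into~\eqref{eq:kl} and let $\eta\to0$ to obtain
\[
\gamma\ge\log\frac{1+(n-1)\theta}{1+(R-1)\theta}-R\theta\log\nu
\ge\log(n\theta)-R\theta-R\theta\log\nu .
\]
The choice $\theta=1/(R\log\nu)\le1$ proves (a).

\emph{Part (b).}
Let $a=R/(n-1)$, and put
\[
\tilde f(u)=f\Bigl(\frac u{n-1}\Bigr)=\frac n{n-1}\cdot\frac u{1+u},\qquad
\widetilde Q(u)=Q\Bigl(\frac u{n-1}\Bigr).
\]
For complex $\theta$, the polynomial~\eqref{eq:poly} satisfies $|Q(\theta)|\le(|\theta|+|1-\theta|)^R\le e^{2R|\theta|}$. So $|\widetilde Q(u)|\le e^{10a}$ for $|u|\le5$.

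Let $k=\lceil2+10a/\log2\rceil$. For $u\in[0,1]$, Cauchy's estimate on the circle of radius $4$ about $u$, and direct differentiation of $\tilde f$, give
\[
\frac{|\widetilde Q^{(k)}(u)|}{k!}\le e^{10a}4^{-k}\le2^{-k-2},\qquad
\frac{|\tilde f^{(k)}(u)|}{k!}\ge2^{-k-1}.
\]
Hence $g=\tilde f-\widetilde Q$ satisfies $|g^{(k)}|\ge k!\,2^{-k-2}$ on $[0,1]$. By the mean value theorem for finite differences, for some $\zeta\in[0,1]$,
\[
2^k\max_{[0,1]}|g|\ge\Bigl|\sum_{j=0}^k(-1)^j\binom kj g(j/k)\Bigr|
=k^{-k}|g^{(k)}(\zeta)|\ge e^{-k}2^{-k-2}.
\]
So some $\theta\in[0,1]$ has $|Q(\theta)-f(\theta)|\ge\frac14(4e)^{-k}$. Apply Pinsker's inequality to~\eqref{eq:kl}, use~\eqref{eq:approx}, and let $\eta\to0$. Since $k\le3+14.5a$ and $2\log(4e)<4.8$,
\[
\gamma\ge\tfrac18(4e)^{-2k}\ge e^{-17-70a}.
\]

\emph{The consequence.}
Suppose $\gamma\le\varepsilon\le1/2$. If $\varepsilon\le e^{-34}$, part (b) gives $R\ge(n-1)\log(1/\varepsilon)/140$. The bound in (a) exceeds $1$ whenever $\nu\ge e^4$, so we also have $R>e^{-4}n$. This covers the remaining range $e^{-34}<\varepsilon\le1/2$.
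\end{proof}

\subsection{Committed reports}

\begin{proof}[Proof of Proposition~\ref{prop:commit}]
Let $\hat z_1,\dots,\hat z_n$ describe the committed strategies. Put $\widehat M(\ell)=\max_j\hat z_j(\ell)$, extended by~\eqref{eq:ext}. Run independent mixture rollouts, accepting a leaf $\ell$ with probability $\widehat M(\ell)/y(\ell)$, until one is accepted. Display it and allocate it to a highest reporter.

The displayed leaf has law $P_0(\ell)\widehat M(\ell)/\widehat M(q)$, so truthful reports give zero loss. The number $J$ of rollouts is geometric with parameter $\hat p=\widehat M(q)/\widehat Z\ge1/n$, so $\E J\le n$. With $H_k=\sum_{j=1}^k1/j$,
\[
\E H_{J-1}=\sum_{j\ge1}\frac{(1-\hat p)^j}{j}=-\log\hat p .
\]
Charge advertiser $i$ the amount
\[
\lambda_i\widehat V_i(\ell)-\bigl(\log\widehat Z-H_{J-1}\bigr)+\max_{j\ne i}\widehat V_j(q).
\]
Define $M$ from $i$'s true type and the opponents' reports, as in the proof of Theorem~\ref{thm:ic}. By the argument for~\eqref{eq:top} and Jensen's inequality, the expected utility of $i$ is at most
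\[
\E\log\frac{M(\ell)}{\widehat M(\ell)}+\log\widehat M(q)-\max_{j\ne i}\widehat V_j(q)
\le\log M(q)-\max_{j\ne i}\widehat V_j(q).
\]
The right side does not depend on $i$'s report, and truthfulness attains it. It is nonnegative because $M(q)\ge\hat z_j(q)$ for each $j\ne i$. So truthfulness is dominant and IR.

For the lower bound, suppose that zero loss is achieved on every instance with at most $R$ rollouts in expectation. Use the random instance from the proof of Theorem~\ref{thm:lower}. Each newly entered branch is marked with probability $\theta$, independently of the past. Hence
\[
Q(\theta)\le\theta\,\E[\text{number of branches entered}]\le R\theta .
\]
By~\eqref{eq:gap}, zero loss forces $x=\pi^*$, so $Q(\theta)\ge f(\theta)-\eta$. Letting $\eta\to0$ and then $\theta\to0$ gives $R\ge f'(0)=n$.
\end{proof}

\end{document}
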